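\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xx}{\mathbf{x}}

\begin{document}
\title{Max-Product Message-Passing in Logarithmic Time per Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each entry of a max-product message is the largest entrywise product of $K$ lists of length $N$. McAuley and Caetano showed that if the lists have independent order statistics, an entry costs $O(\sqrt N)$ in expectation for two lists and $O(N^{1-1/K})$ for $K$ lists. We lower both bounds under the same assumption, by computing the entries of a message together. For two lists the cost per entry becomes $O(\log N)$, even if the values of the potentials are chosen adversarially. A clique of three nodes with pairwise factors is thus marginalized in expected time $O(N^2\log N)$ instead of $O(N^{2.5})$, and a message through a preprocessed pairwise factor takes $O(N\log N)$ instead of $O(N^{1.5})$. For $K$ lists the cost per entry is at most $N^{1-2/K}$ up to logarithmic factors, and it is polylogarithmic whenever the factors are pairwise. Finally, if the rows of a pairwise factor are ordered independently at random, then with high probability \emph{every} incoming message is processed in time $O(N\log^2N)$.
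\end{abstract}

\section{Introduction}

The most probable state of a graphical model is commonly found by passing messages, either exactly on a junction tree or approximately on a graph with loops \citep{gdl}. With $N$ states per node, the direct computation of a message costs $N$ raised to the size of the clique that sends it. This is so even when the clique's potential is a product of much smaller factors, or when its largest factor is known before any data arrive.

In both situations the work consists of many instances of
\begin{equation}
 \max_{y\in\{1,\ldots,N\}} \vv_1[y]\times\cdots\times\vv_K[y],
 \label{eq:core}
\end{equation}
one for each entry of the message. Each list takes part in many instances, so it can be sorted at little amortized cost. \citet{mc} assume that the lists have \emph{independent order statistics}, meaning that their relative order is uniformly random. They solve \eqref{eq:core} in expected time $O(\sqrt N)$ for $K=2$ (their Theorem 1) and $O(KN^{1-1/K})$ in general (their Theorem 2).

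Their algorithm solves one instance at a time, and most of the states it inspects rank highly in only one list. We instead start from a state $y$ and ask in which instances it ranks highly in \emph{two} lists. An inverted index answers this question without touching the other instances. For $K=2$ this gives $O(\log^2N)$ per entry. We then remove a logarithm by letting the values in each instance determine which ranks to inspect, and by grouping instances that make the same choice.

\subsection{Summary of Results}

All of our algorithms return the exact message on every input. Randomness affects only their running time.
\begin{itemize}
\item For two lists with independent order statistics, the expected cost per entry falls from $O(\sqrt N)$ to $O(\log N)$ (Theorem~\ref{thm:two}). This is within a logarithmic factor of the cost of writing the output.
\item Nothing else is assumed about the input distribution. The values may depend on the random orders, and different instances may be arbitrarily dependent.
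\item For $K$ lists, the saving in the exponent at least doubles, from $1/K$ to $2/K$. If a clique has $D+1$ nodes and its factors have at most $F$ nodes, the exponent of the cost per entry is at most $\frac{(F-1)(F-2)}{D(D-1)}$ (Theorem~\ref{thm:many}).
\item Combined with a recent algorithm for listing hypercliques, our method gives polylogarithmic cost per entry for factors of any fixed size in all sufficiently large cliques (Corollary~\ref{cor:hyper}).
\item In belief propagation a message can depend on the factor it is about to pass through, so independence may fail. For a factor whose rows are independently ordered, we obtain $O(\log^2N)$ per entry for all incoming messages simultaneously (Theorem~\ref{thm:all}).
\end{itemize}

Theorem~\ref{thm:two} holds for max-sum and min-sum, and for max-product and min-product with nonnegative potentials. The other results hold for any rule of combination that is nondecreasing in each argument.

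\subsection{Related Work}

The exponent $1-1/K$ also appears in the database work of \citet{fagin}. He showed that it is optimal for a single instance, for aggregation rules such as the minimum, when the lists are reached by sorted and random access. Our bounds are amortized over the entries of a message, which is the setting that arises in inference.

The closest later work is that of \citet{fm}. They compute the min-sum product of two $N\times N$ matrices in expected time $O(N^2\log N)$, assuming that the entries are independent samples from a uniform distribution. Earlier, \citet{spira} and \citet{mt} obtained $O(N^2\log^2N)$ and $O(N^2\log N)$ for all-pairs shortest paths in the endpoint-independent model, where the weights leaving a vertex are dealt to its neighbors in random order. For a matrix product, that model shuffles values \emph{between} lists. Other results of this kind are the $O(N^2)$ shortest-path algorithm of \citet{pssz} for uniform weights on the complete graph, and the algorithms of \citet{ss} for random Boolean matrices.

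These models do not contain that of independent order statistics. For example, start from two matrices with independent uniform entries, inspect them, and apply a different increasing function to every list. The order statistics are unchanged, while uniformity and endpoint independence are in general lost. To our knowledge, the bounds of \citet{mc} have remained the best known under their assumption. On independent uniform entries, Theorem~\ref{thm:two} recovers the bound of \citet{fm}.

For worst-case inputs, truly subcubic min-sum products were recently obtained by \citet{avw}, and \citet{bg} treat higher-order products as well. The exponents in these papers remain close to those of brute force. We use a listing algorithm from the latter paper in Corollary~\ref{cor:hyper}, and nowhere else.

Several of our ingredients are known. That random points have only polylogarithmically many maxima is shown by \citet{bkst}. Enumerating from the inner index is the usual way to multiply sparse matrices, and is also used by \citet{fm}. Rearranging a comparison of two products so that each side depends on one list is the trick of \citet{fredman}. \citet{chan} combined it with multidimensional divide-and-conquer \citep{bentley} in logarithmic dimension, and our Lemma~\ref{lem:group} is a truncated form of that construction. The new step is to apply these tools to a geometric grid of \emph{ranks}, in order to find rows that can share an index.

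\section{Background}
\label{sec:background}

Write $[n]=\{1,\ldots,n\}$. Consider a clique with variables $\xx_M$ and $y$, where $|M|=D$ and every variable takes values in $[N]$. Treating incoming messages as factors, we eliminate $y$ by computing
\begin{equation}
 m(\xx_M)=\max_{y\in[N]}\ \prod_{k=1}^K\Phi_k(\xx_{S_k},y),\qquad S_k\subsetneq M.
 \label{eq:many}
\end{equation}
Brute force takes $\Theta(N^{D+1})$. Afterwards, factors that do not contain $y$ can be multiplied in, and further variables eliminated, in time $O(N^D)$. We regard $K,D\ge2$ as constants, and write $\widetilde O$ to suppress powers of $\log N$.

The basic case has one vector $\vv$ and one $Q\times N$ matrix $\Phi$:
\begin{equation}
 m(q)=\max_{y\in[N]}\ \vv[y]\times\Phi(q,y),\qquad q\in[Q].
 \label{eq:two}
\end{equation}
With $Q=N$ this is a pairwise message. A clique of three nodes with pairwise factors requires $N$ instances of \eqref{eq:two} with the same matrix.

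The \emph{rank function} of a list is the bijection $r:[N]\to[N]$ giving the position of each state when the list is sorted in nonincreasing order. Lists with rank functions $r_1,\ldots,r_K$ have \emph{independent order statistics} if $r_2\circ r_1^{-1},\ldots,r_K\circ r_1^{-1}$ are independent uniform permutations. Equivalently, the set of rank vectors $\{(r_1(y),\ldots,r_K(y)):y\in[N]\}$ is distributed as it would be if all the $r_k$ were independent and uniform. If there are ties, the assumption refers to the ranks after ties have been broken. Table~\ref{tab:notation} gives our notation for \eqref{eq:two}.

\begin{table}[ht]
\caption{Notation for the two-list problem}
\label{tab:notation}
\begin{center}
\begin{tabular}{l|p{0.68\textwidth}}
\hline
\textbf{Term} & \textbf{meaning}\\
\hline
$r$; $r_q$ & the rank functions of $\vv$ and of row $q$\\
$a(t)$; $b_q(s)$ & the value of rank $t$ in $\vv$, and of rank $s$ in row $q$\\
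position & a pair $(t,s)\in[N]^2$; its \emph{value} for row $q$ is $a(t)b_q(s)$, which is nonincreasing in both coordinates\\
$P_q$ & the set $\{(r(y),r_q(y)):y\in[N]\}$ of \emph{points} of row $q$; the entry $m(q)$ is the largest value of a point\\
staircase & a set of positions closed under decreasing either coordinate; its \emph{area} is its cardinality, and its \emph{extent} is the largest coordinate occurring in it\\
reading a point & computing its value and updating the running maximum of its row\\
\hline
\end{tabular}
\end{center}
\end{table}

We use a RAM with words of logarithmic length, on which multiplying or comparing potentials takes constant time. Ratios of potentials are only ever compared, which can be done by cross-multiplying. Expectations include the coins used for hashing.

For Theorem~\ref{thm:two} we take the potentials to lie in a totally ordered abelian group, written multiplicatively. This covers sums of reals and products of positive reals, in either order. Zero potentials are handled by replacing $0$ with a formal positive infinitesimal $\epsilon$ and storing $p\epsilon^j$ as the pair $(j,p)$. This changes no ranks, and a state that is optimal after the replacement is optimal before it.

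\section{Optimizing the Computation of a Message}
\label{sec:two}

Under independent order statistics, $P_q$ is the graph of a uniform permutation. A fixed staircase of area $\lambda N$ then contains $\lambda$ points on average, and is empty with probability at most $e^{-\lambda}$. Finding these points in one row may take time proportional to the extent of the staircase. Our first lemma lets many rows share that cost.

\begin{lemma}
\label{lem:index}
Let $R$ be a staircase of extent $\ell$, given by its column heights, and let $I$ be a set of rows that have been sorted. In expected time $O(|I|\ell)$ one can build an index of size $O(|I|\ell)$ with the following property. Given any sorted $\vv$, the sets $P_q\cap R$ for all $q\in I$ can be read in expected time $O(\ell+\sum_{q\in I}|P_q\cap R|)$.
\end{lemma}

\begin{proof}
For $s=1,\ldots,\ell$ and each $q\in I$, append $(s,q)$ to a list belonging to the state $r_q^{-1}(s)$. Each list is then sorted by $s$. Keep the nonempty lists in a table with universal hashing \citep{cw}. Given $\vv$, for each $t\le\ell$ scan the list of the state $r^{-1}(t)$ for as long as $(t,s)\in R$.
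\end{proof}

We could apply this to all rows with the staircase $\{ts\le CN\log N\}$, for a suitable constant $C$. Its area is $\Theta(N\log^2N)$, and Section~\ref{sec:latent} takes essentially this approach. To reach $O(\log N)$ per entry we must use smaller staircases, which depend on the row and on $\vv$.

\subsection{Choosing a Staircase for Each Row}
\label{sec:shapes}

Put $B=2^{40}$; we make no attempt to optimize constants. We cover the positions by strips. In this subsection a position is written $(u,w)$, in one of two \emph{orientations}: $(u,w)=(t,s)$ or $(u,w)=(s,t)$. Its value for row $q$ is $f_q(u,w)$.

Fix an orientation and an integer $g\ge2$ with $B^{3g}\le N$. The corresponding \emph{strip} consists of the positions with $B^g<u\le B^{2g}$. Define
\[
 \lambda=120g,\qquad w_0=\lceil N/B^{2g}\rceil,\qquad
 G=\{(B^{g+i},B^jw_0):0\le i<g,\ 0\le j<2g\}.
\]
Since $N/B^{2g}\le w_0\le 2N/B^{2g}$, the largest second coordinate in the grid $G$ lies between $N/B$ and $N$. For $A\subseteq G$ define an inner and an outer staircase,
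\begin{align*}
 U(A)&=\bigcup_{(u,w)\in A}[u]\times[w],\\
 U^+(A)&=\bigl([B^{2g}]\times[w_0]\bigr)\ \cup\bigcup_{(u,w)\in A}[Bu]\times[\min(N,Bw)].
\end{align*}
A \emph{shape} is a pair $(A,c)$ in which $A$ is a down-set of $G$ in the coordinatewise order, $c$ is a maximal element of $A$, and
\begin{equation}
 |U(A\setminus\{c\})|<\lambda N\le|U(A)|.
 \label{eq:shape}
\end{equation}
The collection of shapes does not depend on the potentials.

Given $\vv$ and a row $q$, list $G$ by decreasing $f_q$, breaking ties by increasing lexicographic order. This listing extends the coordinatewise order, so each prefix is a down-set. Also $|U(G)|\ge B^{2g-2}N\ge\lambda N$. Hence there is a shortest prefix $A_q$ with $|U(A_q)|\ge\lambda N$. Together with its last element $c_q$ it forms a shape, which we call \emph{the shape of row $q$}.

\begin{lemma}
\label{lem:shape}
Shapes have the following properties.
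\begin{enumerate}
\item[(a)] The grid has at most $8^g$ down-sets, and there are at most $16^g$ shapes.
\item[(b)] For every shape $(A,c)$, the staircase $U^+(A)$ has area $O(gN)$ and extent $O(gN/B^g)$.
\item[(c)] For row $q$, every position in $U(A_q)$ has value at least $f_q(c_q)$, and every position of the strip outside $U^+(A_q)$ has value at most $f_q(c_q)$.
\item[(d)] The statement that row $q$ has a given shape is a conjunction of at most $2g$ tests. Each test places a lower bound, depending on $\vv$ but not on $q$, on a key that depends on row $q$ but not on $\vv$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A $g\times2g$ grid has $\binom{3g}{g}\le8^g$ down-sets, and an antichain in it has at most $g\le2^g$ elements.

(b) The element $c$ is not the least element of $G$, since otherwise $|U(A)|=B^gw_0<\lambda N$. So $c$ has an immediate predecessor in $A\setminus\{c\}$, whose rectangle is smaller than that of $c$ by a factor of $B$. By \eqref{eq:shape}, $|U(A)|<(B+1)\lambda N$. Therefore
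\[
 |U^+(A)|\le2N+B^2|U(A)|=O(gN).
\]
Each rectangle in the definition of $U^+(A)$ has first side between $B^g$ and $B^{2g}\le N/B^g$. Its second side is thus at most $|U^+(A)|/B^g$.

(c) The first claim follows from monotonicity, since every element of $A_q$ has value at least $f_q(c_q)$. Now let $(u,w)$ lie in the strip but outside $U^+(A_q)$. Then $w>w_0$, so some $(u',w')\in G$ satisfies $u'<u\le Bu'$ and $w'<w\le Bw'$. This grid element is not in $A_q$, and hence $f_q(u,w)\le f_q(u',w')\le f_q(c_q)$.

(d) By \eqref{eq:shape}, row $q$ has shape $(A,c)$ exactly when $A$ is the prefix ending at $c$. Equivalently, every other maximal element of $A$ precedes $c$, and $c$ precedes every minimal element of $G\setminus A$. These are at most $2g$ conditions. In the original coordinates, $(t,s)$ precedes $(t',s')$ exactly when
\[
 \frac{b_q(s)}{b_q(s')}\ge\frac{a(t')}{a(t)},
\]
where the inequality is strict if the tie-breaking rule favors $(t',s')$.
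\end{proof}

\subsection{Grouping Rows With the Same Shape}

We cannot afford to build an index after $\vv$ has arrived. We must therefore prepare sets of rows in advance, so that for any $\vv$ the rows of a given shape are nearly a union of a few prepared sets. Part (d) of Lemma~\ref{lem:shape} makes this possible.

\begin{lemma}
\label{lem:group}
Suppose that each of $Q$ rows has $h$ keys, and that a query gives a lower bound, strict or not, for each key. Let $\Delta\ge h\ge1$ be integers and put $V=\sum_{i=0}^h\binom{\Delta}{i}$. In time $O(\Delta VQ)$ one can build a family of sets of rows, of total size at most $VQ$, with the following property. For any query, in time $O(\Delta V)$ one can select at most $V$ disjoint members of the family such that
\begin{itemize}
\item every row in a selected set meets all $h$ bounds, and
\item at most $V\lceil Q/2^\Delta\rceil$ rows that meet all $h$ bounds are left out.
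\end{itemize}
\end{lemma}

\begin{proof}
Build a tree whose nodes are pairs $(I,i)$, with root $([Q],0)$. A node is a leaf if $i=h$, if $|I|=1$, or if its depth is $\Delta$. Otherwise split $I$ at the median of key $i+1$ into a lower half $I^-$ and an upper half $I^+$, each of size at most $\lceil|I|/2\rceil$. The node has a child $(I^+,i+1)$ along an edge labeled $1$, and children $(I^-,i)$ and $(I^+,i)$ along edges labeled $0$. The family consists of the sets at leaves with $i=h$.

A query starts at the root. At an internal node it tests the smallest key in $I^+$ against bound $i+1$. If this key passes, so does all of $I^+$, and the query continues to $(I^+,i+1)$ and $(I^-,i)$. If it fails, so does all of $I^-$, and the query continues only to $(I^+,i)$. By induction, the rows at a visited node $(I,i)$ meet the first $i$ bounds. The sets at the visited leaves are disjoint and contain every row that meets all the bounds. Select those with $i=h$. Each other visited leaf has at most $\lceil Q/2^\Delta\rceil$ rows.

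The visited nodes form a subtree in which siblings have different edge labels. So do the nodes containing any fixed row. The leaves of such a subtree correspond to a prefix-free set of binary strings, each of length at most $\Delta$ with at most $h$ ones. Padding these strings with zeros to length $\Delta$ is injective. The subtree therefore has at most $V$ leaves and $(\Delta+1)V$ nodes. All the stated bounds follow, since medians can be found in linear time.
\end{proof}

We can now assemble the algorithm. Assume $N\ge B^6$, using brute force otherwise. Let $g_1=\lfloor\frac13\log_BN\rfloor$ and $g_{i+1}=\lceil g_i/2\rceil$, stopping at the value $2$. Let $\mathcal G$ be the set of these numbers, and put $T=B^{2g_1}$. Since $g_i/2\le g_{i+1}\le 2g_i/3$,
\begin{equation}
 \bigcup_{g\in\mathcal G}(B^g,B^{2g}]=(B^2,T],\qquad
 \sum_{g\in\mathcal G}g=O(\log N),\qquad T\ge N^{2/3}/B^2.
 \label{eq:cover}
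\end{equation}

To preprocess $\Phi$, first sort its rows. Then, for every $g\in\mathcal G$, orientation and shape $(A,c)$, apply Lemma~\ref{lem:group} to the keys of Lemma~\ref{lem:shape}(d), with $h=2g$ and $\Delta=120g$. Add trivial tests if there are fewer than $2g$. For each set in the resulting family, build the index of Lemma~\ref{lem:index} for the staircase $U^+(A)$. Messages are computed by Algorithm~\ref{alg:two}.

\begin{algorithm}[ht]
\caption{Compute the message \eqref{eq:two}}
\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE a vector $\vv$ and the preprocessed matrix $\Phi$; $m(q)$ holds the running maximum of row $q$
\STATE sort $\vv$, and in every row read the points with $\min(t,s)\le B^2$ \label{line:init}
\FOR{each $g\in\mathcal G$ and each orientation}
 \FOR{each shape $(A,c)$, and each set $I$ selected for it by Lemma~\ref{lem:group}}
  \STATE read $P_q\cap U^+(A)$ for all $q\in I$, using the index of $I$ \label{line:read}
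  \STATE call $q\in I$ \emph{settled} for this strip if $m(q)\ge f_q(c)$
 \ENDFOR
 \STATE in every row not settled for this strip, read the $B^{2g}$ points with $u\le B^{2g}$ \label{line:repair}
\ENDFOR
\STATE in every row with $m(q)<a(T)b_q(T)$, read all points \label{line:last}
\RETURN $m$
\end{algorithmic}
\end{algorithm}

Lines \ref{line:init}, \ref{line:repair} and \ref{line:last} need no index, since they walk down sorted lists. The analysis is given in Appendix~\ref{sec:analysis}, and yields our main result.

\begin{theorem}
\label{thm:two}
A $Q\times N$ matrix $\Phi$ can be preprocessed in expected time $O(QN\log N)$ and space $O(QN)$ so that Algorithm~\ref{alg:two} computes \eqref{eq:two} exactly for every $\vv$. If, for each $q$, the vector $\vv$ and row $q$ have independent order statistics, its expected running time is
\[
 O\bigl((Q+N)\log N\bigr).
\]
In particular, under independent order statistics, a pairwise message takes expected time $O(N\log N)$ after preprocessing. The max-marginal of a three-node clique with pairwise factors takes expected time $O(N^2\log N)$, including preprocessing.
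\end{theorem}

\subsection{An Extension to Higher-Order Cliques}
\label{sec:many}

We return to \eqref{eq:many}. Let $r_k(\xx,y)$ be the rank of $y$ in the list $\Phi_k(\xx_{S_k},\cdot)$. We cover the relevant rank vectors by boxes. Put
\[
 n=\lfloor\log_2N\rfloor,\qquad \kappa=\lceil\log_2(2N^{K-1}\ln N)\rceil,\qquad
 \mathcal A=\Bigl\{\alpha\in\{0,\ldots,n\}^K:\sum_k\alpha_k=\kappa\Bigr\},
\]
and assume that $N$ is large enough for $\kappa\le Kn$. For $\alpha\in\mathcal A$, let $p_k=\min(1,2^{\alpha_k+1}/N)$, and call the inequality $r_k(\xx,y)\le p_kN$ \emph{constraint $k$}. Our task is to list the pairs $(\xx,y)$ that satisfy all $K$ constraints.

Choose two variables $x_i,x_j$, and fix $y$ and all the others. A constraint whose scope $S_k$ does not contain both $i$ and $j$ now restricts at most one of $x_i,x_j$. The solutions of all such constraints form a Cartesian product, which can be listed directly. Algorithm~\ref{alg:many} chooses the best pair $\{i,j\}$ separately for each box.

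\begin{algorithm}[ht]
\caption{Compute the message \eqref{eq:many}}
\label{alg:many}
\begin{algorithmic}[1]
\STATE sort every list $\Phi_k(\xx_{S_k},\cdot)$
\FOR{$\alpha\in\mathcal A$}
 \STATE choose distinct $i,j\in M$ minimizing $p_{ij}=\prod_{k:\{i,j\}\not\subseteq S_k}p_k$ \label{line:liststart}
 \FOR{each value of $(\xx_{M\setminus\{i,j\}},y)$}
  \STATE $I:=$ the values of $x_i$ satisfying all constraints $k$ with $j\notin S_k$
  \STATE $J:=$ the values of $x_j$ satisfying all constraints $k$ with $i\notin S_k$
  \STATE for each $(x_i,x_j)\in I\times J$ satisfying all $K$ constraints, update $m(\xx)$ with the state $y$
 \ENDFOR \label{line:listend}
 \STATE mark each $\xx$ for which no state was found with $r_k(\xx,y)\le2^{\alpha_k}$ for all $k$
\ENDFOR
\STATE compute $m(\xx)$ by brute force for every marked $\xx$
\RETURN $m$
\end{algorithmic}
\end{algorithm}

The running time depends on how well the scopes cover pairs of variables. Define
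\begin{equation}
 \rho=\min_\mu\ \max_{k}\ \Pr_{\{i,j\}\sim\mu}\bigl[\{i,j\}\subseteq S_k\bigr],
 \label{eq:rho}
\end{equation}
where $\mu$ ranges over probability distributions on the two-element subsets of $M$.

\begin{theorem}
\label{thm:many}
Algorithm~\ref{alg:many} computes \eqref{eq:many} exactly. If the $K$ lists have independent order statistics for each $\xx_M$, its expected running time is $O(N^{D+\rho}\log^KN)$. We always have $\rho\le1-2/K$. If every factor has at most $F$ variables, counting $y$, then also
\[
 \rho\le\frac{(F-1)(F-2)}{D(D-1)}.
\]
\end{theorem}

Thus $\rho=0$ for any number of pairwise factors. For third-order factors, $\rho$ is at most $1/3$, $1/6$ and $1/10$ in cliques of four, five and six nodes.

In large cliques it pays to leave more than two variables free. The solutions are then no longer a Cartesian product, and we use the following result of \citet[Theorem 1.6]{bg}. For every $h\ge2$ there is $\varepsilon_h>0$ such that, for every constant $d>h$, the $d$-hypercliques of an $h$-uniform $d$-partite hypergraph on $\nu$ vertices can be listed deterministically in time $\widetilde O(\nu^{(1-\varepsilon_h)d}+\tau)$, where $\tau$ is their number. A $d$-hyperclique is a set of $d$ vertices all of whose $h$-element subsets are edges.

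\begin{corollary}
\label{cor:hyper}
Assume independent order statistics as in Theorem~\ref{thm:many}.
\begin{enumerate}
\item[(a)] For every $F$ there is $D_0$ such that, if $D\ge D_0$ and every factor has at most $F$ variables, then \eqref{eq:many} can be computed in expected time $\widetilde O(N^D)$.
\item[(b)] For every $d\ge3$ there is $K_0$ such that, if $K\ge K_0$ and $D\ge d$, then \eqref{eq:many} can be computed in expected time $\widetilde O(N^{D+1-d/K})$.
\end{enumerate}
\end{corollary}

\section{Exploiting a Factor That Is Known in Advance}
\label{sec:latent}

Theorem~\ref{thm:two} applies directly to a prior $\Phi$ that does not depend on the observation, since $\Phi$ can be preprocessed once. However, its hypothesis involves the incoming vector. If the same prior is used along a chain, or if messages travel around a loop, that vector has itself been computed from $\Phi$. We now give a bound whose hypothesis concerns $\Phi$ alone.

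Let $Q=N\ge2$ and $n=\lfloor\log_2N\rfloor$, and put
\[
 d_i=\min\bigl(N,\lceil4N\ln N/2^i\rceil\bigr),\qquad 0\le i\le n.
\]
Let $R$ be the staircase whose column $t$ has height $d_{\lfloor\log_2t\rfloor}$. Offline, sort the rows and build the index of Lemma~\ref{lem:index} for $R$ and the set of all rows. An array of length $N$ can replace the hash table, so this step and Algorithm~\ref{alg:all} are deterministic.

\begin{algorithm}[ht]
\caption{Compute \eqref{eq:two} for an arbitrary incoming vector}
\label{alg:all}
\begin{algorithmic}[1]
\STATE sort $\vv$, and read $P_q\cap R$ for all $q$ using the index
\FOR{each row $q$}
 \STATE find the least $i\le n$, if any, such that $[2^i]\times[d_i]$ contains no point of $P_q$
 \STATE if there is such an $i$, read all points of $P_q$ with $s\le d_{i-1}$ \COMMENT{$i\ge1$, because $d_0=N$}
\ENDFOR
\RETURN $m$
\end{algorithmic}
\end{algorithm}

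\begin{theorem}
\label{thm:all}
After $O(N^2\log N)$ preprocessing, Algorithm~\ref{alg:all} computes \eqref{eq:two} exactly, in time $O(N^2)$ on every input. Suppose that the rank functions of the rows of $\Phi$ are independent and uniform. Then with probability at least $1-3N^{-2}$ over $\Phi$, the algorithm takes time $O(N\log^2N)$ for every vector $\vv$ simultaneously.
\end{theorem}

In particular, the expectation of the \emph{worst} running time over all $\vv$ is $O(N\log^2N)$. For example, suppose each edge potential of a pairwise model has independent entries from a continuous distribution. The same potential may be used on several edges. Both the potential and its transpose satisfy the hypothesis, so the bound applies to every message of the Viterbi algorithm or of loopy belief propagation, for any node potentials and any schedule.

\subsection{Extension to Higher-Order Priors}

A factor that is known in advance may also span the whole clique. Its sorted lists give a second way to list the solutions for a box, and we can use whichever way is cheaper.

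\begin{corollary}
\label{cor:prior}
Add to \eqref{eq:many} a factor $\Phi_0(\xx_M,y)$ whose lists have been sorted offline, and let $\rho$ be defined by $S_1,\ldots,S_K$ as before. If the $K+1$ lists have independent order statistics for each $\xx_M$, the message can be computed in expected online time $O(N^{D+1/(2-\rho)}\log^{K+1}N)$.
\end{corollary}

\section{Improvements in Existing Applications}

Table~\ref{tab:apps} compares our bounds with those of \citet{mc} for the main types of clique they consider. The first line covers chains and grids. The second covers rings and the triangulated models used for pose estimation and graph matching. For the third line, split $M$ into two nonempty parts and multiply together the factors joining each part to $y$. This gives two matrices, to which Theorem~\ref{thm:two} applies. The last line is the shape model of \citet{shapes}.

\begin{table}[ht]
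\caption{Expected time per message, up to constant factors. In each line, both bounds assume that the lists being combined have independent order statistics.}
\label{tab:apps}
\begin{center}
\small
\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Clique} & \textbf{previous} & \textbf{this paper} & \textbf{by}\\
\hline
2 nodes, prior known in advance & $N^{3/2}$ & $N\log N$ & Theorem~\ref{thm:two}\\
3 nodes, pairwise factors & $N^{5/2}$ & $N^2\log N$ & Theorem~\ref{thm:two}\\
$D+1$ nodes, pairwise factors & $N^{D+1/2}$ & $N^D\log N$ & Theorem~\ref{thm:two}\\
4 nodes, third-order factors & $N^{11/3}$ & $N^{10/3}\log^3N$ & Theorem~\ref{thm:many}\\
$K+1$ nodes, $K$-ary factors & $N^{K+1-1/K}$ & $N^{K+1-2/K}\log^KN$ & Theorem~\ref{thm:many}\\
3 nodes, known prior, pairwise data terms & $N^{8/3}$ & $N^{5/2}\log^3N$ & Corollary~\ref{cor:prior}\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Discussion and Future Work}

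Our results are asymptotic, and we report no experiments. The constant in Theorem~\ref{thm:two} is far too large for practical use. Algorithms~\ref{alg:many} and~\ref{alg:all} lose one logarithm for two lists, but use only sorting and array scans, and are the natural candidates for implementation.

We prove no lower bound beyond the size of the output. It remains open whether two lists can be handled in $o(\log N)$ time per entry. It is also open whether polylogarithmic cost per entry is possible in every factorized clique. The first unresolved case is the four-node clique with third-order factors, where we obtain $\widetilde O(N^{1/3})$.

\section{Conclusion}

Independent order statistics alone suffice to compute two-list max-product messages within a logarithmic factor of their size. Sharing work between the entries of a message also at least doubles the known saving in the exponent for higher-order factors, and gives guarantees that survive the dependence between messages and potentials.

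\appendix
\section{Asymptotic Analysis of the Algorithms}
\label{sec:analysis}

We first collect the facts about random permutations that we need.

\begin{lemma}
\label{lem:perm}
Let $P$ be the graph of a uniform permutation of $[N]$, and let $R$ be a fixed staircase. Then
\[
 \Pr[P\cap R=\emptyset]\le\exp(-|R|/N)\qquad\text{and}\qquad \E\,2^{|P\cap R|}\le\exp(e|R|/N).
\]
\end{lemma}

\begin{proof}
Let $H_1\ge\cdots\ge H_N\ge0$ be the column heights of $R$, and reveal the permutation from left to right. If the first $t-1$ points avoid $R$, they all lie above height $H_t$. Point $t$ then falls in $R$ with probability $H_t/(N-t+1)\ge H_t/N$. So $R$ is avoided with probability at most $\prod_te^{-H_t/N}$.

Let $Z=|P\cap R|$. Any $j\le N$ distinct positions all belong to $P$ with probability at most $(N-j)!/N!$. This is at most $(e/N)^j$, because $N!/(N-j)!\ge(N!)^{j/N}\ge(N/e)^j$. Hence
\[
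 \E\,2^Z=\sum_{j=0}^N\E\binom Zj\le\sum_{j\ge0}\frac{|R|^j}{j!}\Bigl(\frac eN\Bigr)^j=\exp(e|R|/N).\qedhere
\]
\end{proof}

\begin{lemma}
\label{lem:box}
Let $Y_1,\ldots,Y_K$ be independent uniform subsets of $[N]$ of sizes $\beta_1N,\ldots,\beta_KN$. Their intersection is empty with probability at most $\exp(-N\beta_1\cdots\beta_K)$.
\end{lemma}

\begin{proof}
For a fixed set $J$, a uniform set $Y$ of size $\beta N$, and $\theta\in[0,1]$, we claim that
\begin{equation}
 \E(1-\theta)^{|J\cap Y|}\le(1-\theta\beta)^{|J|},
 \label{eq:mac}
\end{equation}
where $0^0=1$. The law of $|J\cap Y|$ is unchanged if we instead fix $Y$ and choose $J$ uniformly among sets of its size. The left side is then the average product of $|J|$ numbers drawn without replacement from $N$ nonnegative numbers with mean $1-\theta\beta$. So \eqref{eq:mac} is Maclaurin's inequality.

Apply \eqref{eq:mac} to $Y_K,Y_{K-1},\ldots,Y_2$ in turn, starting with $\theta=1$. At each step, condition on the sets of smaller index and let $J$ be their intersection. The resulting bound is $(1-\beta_2\cdots\beta_K)^{\beta_1N}$.
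\end{proof}

\subsection{Two Lists}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Correctness.} Consider one strip. A row in a set selected for $(A,c)$ has that shape. If the row is settled, Lemma~\ref{lem:shape}(c) shows that no unread point of the strip has value above $m(q)$. In every other row, Line~\ref{line:repair} reads all points of the strip. By \eqref{eq:cover} and Line~\ref{line:init}, when the outer loop ends $m(q)$ is at least the value of every point with $\min(t,s)\le T$. The remaining points have value at most $a(T)b_q(T)$, so Line~\ref{line:last} completes the computation.

\emph{Preprocessing.} Fix a strip with parameter $g$. In Lemma~\ref{lem:group} we have
\[
 2^\Delta=B^{3g},\qquad V\le(e\Delta/h)^h=(60e)^{2g}\le2^{15g}.
\]
Let $W$ be $V$ times the number of shapes. By Lemma~\ref{lem:shape}(a),
\begin{equation}
 W\le2^{19g}\le B^{g/2}.
 \label{eq:W}
\end{equation}
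The trees for all shapes take time and space $O(gWQ)$. Their families have total size at most $WQ$, so by Lemmas~\ref{lem:index} and~\ref{lem:shape}(b) the indexes take expected time and space $O(WQ\cdot gN/B^g)$. Enumerating the shapes and tabulating their column heights takes $16^gg^{O(1)}N/B^g$. Since $B^g\le N$, each of these quantities is $O(gB^{-g/2}QN)$. Their sum over all strips is $O(QN)$. Sorting the rows takes $O(QN\log N)$.

\emph{The cost of one strip.} We bound four contributions.

First, selecting sets takes $O(gW)$. At most $W$ sets are selected, and each incurs the additive term $O(gN/B^g)$ of Lemma~\ref{lem:index}. By \eqref{eq:W} the total is $O(N)$. Keeping track of settled rows takes $O(Q)$.

Second, we count the points read in Line~\ref{line:read}. A row has exactly one shape, so it lies in at most one selected set. That shape may depend on $P_q$ in any way, but the number of points read is at most
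\[
 Z_q=\max_{(A,c)}|P_q\cap U^+(A)|,
\]
where the maximum is over all shapes. By Jensen's inequality, Lemma~\ref{lem:perm} and Lemma~\ref{lem:shape}(a,b),
\[
 2^{\E Z_q}\le\sum_{(A,c)}\E\,2^{|P_q\cap U^+(A)|}\le16^ge^{O(g)}.
\]
Thus $\E Z_q=O(g)$, and the expected contribution of all rows is $O(gQ)$.

Third, Line~\ref{line:repair} handles the rows that lie in no selected set. By Lemma~\ref{lem:group} there are at most $W(QB^{-3g}+1)$ of them. The number of points read in these rows is at most
\[
 B^{5g/2}(QB^{-3g}+1)\le Q+N.
\]

Fourth, Line~\ref{line:repair} handles the rows that are selected but not settled. Since $U(A_q)\subseteq U^+(A_q)$, Lemma~\ref{lem:shape}(c) shows that such a row has no point in $U(A_q)$. By Lemma~\ref{lem:perm}, the probability that $P_q$ avoids $U(A)$ for \emph{some} down-set $A$ with $|U(A)|\ge\lambda N$ is at most
\[
 8^ge^{-120g}\le B^{-2g}.
\]
The expected contribution is therefore $O(Q)$.

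\emph{The total cost.} A strip takes expected time $O(gQ+N)$. By \eqref{eq:cover}, all strips together take $O((Q+N)\log N)$. Line~\ref{line:init} takes $O(Q+N\log N)$. Line~\ref{line:last} reads row $q$ only if $P_q$ avoids $[T]\times[T]$. By Lemma~\ref{lem:perm} and \eqref{eq:cover}, the expected number of points it reads in a row is at most $N\exp(-N^{1/3}/B^4)=O(1)$.

We have used only the marginal law of each $P_q$ and linearity of expectation. Hence no independence is needed between rows, between successive vectors, or between values and ranks. The bound for a three-node clique follows by preprocessing one of the two factors containing $y$, and running the algorithm on each of the $N$ rows of the other.
\end{proof}

\subsection{Several Lists}

\begin{proof}[Proof of Theorem~\ref{thm:many}]
\emph{Correctness.} For each $\alpha$, the algorithm examines every pair $(\xx,y)$ that satisfies all the constraints. Let $\xx$ be unmarked, let $y$ be any state, and put $\ell_k=\lfloor\log_2r_k(\xx,y)\rfloor$.

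If $\sum_k\ell_k\le\kappa$, then since $\kappa\le Kn$ some $\alpha\in\mathcal A$ has $\alpha_k\ge\ell_k$ for all $k$. The pair $(\xx,y)$ satisfies the constraints of this $\alpha$, and is examined. Otherwise some $\alpha\in\mathcal A$ has $\alpha_k\le\ell_k$ for all $k$. As $\xx$ is unmarked, a state $y'$ was examined with $r_k(\xx,y')\le2^{\alpha_k}\le r_k(\xx,y)$ for all $k$. By monotonicity, $y'$ is at least as good as $y$. So every unmarked entry is correct, and the marked entries are computed directly.

\emph{Running time.} Each factor has at most $N^D$ entries, so sorting takes $O(N^D\log N)$. We have $|\mathcal A|\le(n+1)^{K-1}$. By Lemma~\ref{lem:box}, a given $\alpha$ marks a given $\xx$ with probability at most $\exp(-2^\kappa/N^{K-1})\le N^{-2}$. The brute-force step thus takes expected time $O(N^D)$.

Fix $\alpha$, and note that
\begin{equation}
 p:=\prod_kp_k\le\frac{2^{\kappa+K}}{N^K}\le\frac{2^{K+2}\ln N}{N}.
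 \label{eq:volume}
\end{equation}
The inner loop has $N^{D-1}$ iterations, and each finds $I$ and $J$ in time $O(N)$. The sum of $|I||J|$ over the iterations counts the pairs $(\xx,y)$ that satisfy every constraint $k$ with $\{i,j\}\not\subseteq S_k$. The choice of $i,j$ does not depend on the potentials, so the expectation of this sum is $N^{D+1}p_{ij}$.

Let $\mu$ attain the minimum in \eqref{eq:rho}. Since $\ln p_k\le0$,
\[
 \E_{\{i,j\}\sim\mu}\ln p_{ij}=\sum_k\Pr_\mu\bigl[\{i,j\}\not\subseteq S_k\bigr]\ln p_k\le(1-\rho)\ln p.
\]
The chosen pair therefore has $p_{ij}\le p^{1-\rho}$. The expected cost of the box is
\begin{equation}
 O\bigl(N^D+N^{D+1}p^{1-\rho}\bigr),
 \label{eq:boxcost}
\end{equation}
which is $O(N^{D+\rho}\log N)$ by \eqref{eq:volume}. Summing over $\mathcal A$ gives the stated time.

\emph{The bounds on $\rho$.} Choose two distinct lists uniformly at random. Each omits a variable of $M$, so some two-element subset of $M$ lies in neither scope. Fixing one such subset for each choice defines a distribution $\mu$. A given list is chosen with probability $2/K$, and hence $\rho\le1-2/K$. If $|S_k|\le F-1$ for all $k$, the uniform distribution gives $\rho\le\binom{F-1}{2}/\binom D2$.
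\end{proof}

The two corollaries change only Lines~\ref{line:liststart}--\ref{line:listend} of Algorithm~\ref{alg:many}, which list the pairs satisfying all constraints of a box. The proof of correctness and the other costs carry over.

\begin{proof}[Proof of Corollary~\ref{cor:hyper}]
(a) Put $h=\max(2,F-1)$ and $D_0=\max(h+1,\lceil1/\varepsilon_h\rceil)$. Fix $\alpha$ and $y$. Form an $h$-uniform hypergraph whose $D$ parts are the state spaces of the variables in $M$. An assignment to $h$ variables is an edge if it satisfies every constraint whose scope lies among those variables. This takes time $O(N^h)=O(N^{D-1})$. Since $|S_k|\le h$, the $D$-hypercliques are exactly the assignments $\xx$ for which $(\xx,y)$ satisfies all constraints. They can be listed in time $\widetilde O(N^{D-1}+\tau_y)$, where $\tau_y$ is their number. By \eqref{eq:volume}, $\E\sum_y\tau_y=N^{D+1}p=O(N^D\log N)$. Sum over $y$ and $\alpha$.

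(b) Put $K_0=\max(d,\lceil1/\varepsilon_{d-1}\rceil)$. For a given $\alpha$, keep the $d$ constraints with the smallest $p_k$. The product of these $p_k$ is at most $p^{d/K}$. Choose $d$ variables of $M$ so that each kept constraint omits at least one of them. For each of the $N^{D+1-d}$ values of $y$ and the other variables, encode the kept constraints as in (a), by a $(d-1)$-uniform $d$-partite hypergraph. List its $d$-hypercliques and test each against the remaining constraints. The expected cost of the box is
\[
 \widetilde O\bigl(N^D+N^{D+1-d\varepsilon_{d-1}}+N^{D+1}p^{d/K}\bigr)=\widetilde O(N^{D+1-d/K}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prior}]
Use the $O(\log^KN)$ boxes for $K+1$ lists. For one box put $p=p_1\cdots p_K$. Then $p_0p=O(\log N/N)$, as in \eqref{eq:volume}. We can list the solutions of constraints $1,\ldots,K$ at the cost \eqref{eq:boxcost} and test constraint $0$. Alternatively, we can scan the first $p_0N$ states of every list of $\Phi_0$, at cost $O(N^{D+1}p_0)$, and test the others. Choose the method with the smaller bound. With $\sigma=1-\rho$,
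\[
 \min(p_0,p^\sigma)\le p_0^{\sigma/(1+\sigma)}(p^\sigma)^{1/(1+\sigma)}=(p_0p)^{\sigma/(1+\sigma)}.
\]
The expected cost of the box is therefore $O(N^{D+1/(1+\sigma)}\log N)$, and $1+\sigma=2-\rho$.
\end{proof}

\subsection{Arbitrary Incoming Messages}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
\emph{Correctness.} Write $R_i=[2^i]\times[d_i]$. Each $R_i$ lies in $R$, so its points are read in the first line. Let $(t,s)\in P_q$ be a point that is never read, and put $j=\lfloor\log_2t\rfloor$. Then $s>d_j$. If $R_j$ contains a point of $P_q$, that point is at least as good as $(t,s)$. Otherwise the first empty rectangle $R_i$ has $1\le i\le j$. The algorithm then reads all points of height at most $d_{i-1}$, so $s>d_{i-1}$. The rectangle $R_{i-1}$ contains a point, and it is at least as good as $(t,s)$.

The first empty rectangle of a row can be found in time $O(\log N)$, if we record the least height read for each value of $\lceil\log_2t\rceil$. The running time is thus $O(N\log N)$ plus a constant times the number of points read. No point is read more than twice, which gives the bound $O(N^2)$.

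\emph{Two properties of $\Phi$.} We claim that with probability at least $1-3N^{-2}$, the following hold for every $i\le n$.
\begin{enumerate}
\item[(i)] Every state has rank at most $d_i$ in at most $3d_i$ rows.
\item[(ii)] For every set $Y$ of $2^i$ states, fewer than $2^i$ rows give all of $Y$ ranks greater than $d_i$.
\end{enumerate}
The second is the usual disperser property of a random bipartite graph. Both are trivial if $d_i=N$, so suppose that $d_i<N$. Then $d_i\ge4N\ln N/2^i\ge4\ln N$.

The count in (i) is binomial with mean $d_i$. By the Chernoff bound it exceeds $3d_i$ with probability at most $(e^2/27)^{d_i}\le e^{-d_i}\le N^{-4}$. There are $N(n+1)\le N^2$ choices of a state and of $i$, so (i) fails with probability at most $N^{-2}$.

For (ii), put $z=2^i$. A given row ranks all of a given $Y$ beyond $d_i$ with probability at most $(1-d_i/N)^z\le N^{-4}$. There are at most $N^{2z}$ choices of $Y$ and of $z$ rows, and the rows are independent. So (ii) fails for this $i$ with probability at most $N^{-2z}$. The sum over $i$ is at most $2N^{-2}$, which proves the claim.

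\emph{Running time.} Assume (i) and (ii), and let $\vv$ be arbitrary. By (i), the first line reads at most $3\sum_i2^id_i$ points. Apply (ii) to the top $2^i$ states of $\vv$: fewer than $2^i$ rows have no point in $R_i$. The loop therefore reads at most $\sum_{i\ge1}2^id_{i-1}$ further points. Since $2^id_i\le4N\ln N+N$, both sums are $O(N\log^2N)$.
\end{proof}

\end{document}
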